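# Regression Discontinuity Designs Under Interference Without the Curse of Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units interfere, a regression discontinuity design (RDD) identifies spillover effects on boundaries where several scores sit at the cutoff at once. Existing estimators converge at rate $n^{-\beta/(2\beta+s)}$, where $s$ is the number of such scores and $\beta$ is the smoothness. We show that the loss in the exponent disappears under the usual justification of the design: scores contain idiosyncratic noise with an unknown smooth density. For every bounded-degree network and every exposure mapping, the minimax rate is then
$$n^{-\beta/(2\beta+1)}(\log n)^{(s-1)(\beta+1)/(2\beta+1)}.$$
The optimal estimator uses observations far from the boundary, and distance-based estimators cannot in general improve on the old rate. We then treat arbitrary classes of noise distributions and arbitrary estimands of product form, including the value of a new assignment rule. Interference sets of size $o(\log n)$ leave the minimax exponent unchanged. For sets of size $\gamma\log n$ we determine the exact exponent, and the sharp cluster size beyond which a policy cannot be evaluated consistently.

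**Keywords:** Causal inference, regression discontinuity, interference, minimax rates, hyperbolic cross, complex interpolation.

## 1 Introduction

An RDD treats the units whose score passes a cutoff. Its credibility usually rests on an argument of Lee (2008): units cannot control their scores precisely, so chance decides who falls just above the cutoff. In many applications a unit's outcome also responds to the treatments of its peers, and these spillovers matter for policy.

Dal Torrione, Arduini and Forastiere (2024), henceforth DAF, show that such a design identifies spillover effects on boundaries in the space of a unit's own and its peers' scores. The *codimension* $s$ of a boundary is the number of scores that must equal the cutoff. Their local linear estimator, which regresses on the distance to the boundary, converges at rate $n^{-2/(4+s)}$. Chen and Gao (2025) prove that $n^{-\beta/(2\beta+s)}$ is the minimax rate for integrals of a $\beta$-Hölder function over a submanifold of codimension $s$. It therefore appears that an RDD says little about large changes in exposure. We ask whether this is so, and more generally how much interference costs in an RDD.

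Our answer starts from the observation that joint Hölder smoothness discards most of Lee's argument. If each score has its own noise, the functions to be estimated are mixtures of *products* of smooth univariate functions. Approximation errors in different coordinates can then be made to multiply. This has two consequences.

First, codimension affects only the logarithmic factor in the minimax rate, which we determine up to constants (Theorem 2). The noise distributions may be unknown, unit-specific and related to the potential outcomes in any way. Distance-based estimators cannot exploit this structure (Theorem 3). A data-driven version of our estimator keeps the rate $n^{-\beta/(2\beta+s)}$, up to logarithms, when only joint smoothness holds (Theorem 4).

Second, the phenomenon is not tied to Hölder classes or to boundary effects. For any noise model, an estimand of product form has the same minimax exponent with interference sets of size $o(\log n)$ as without interference. At size $\gamma\log n$ the exponent is the Legendre transform of a function defined by a single unit (Theorem 6). This function also gives a sharp threshold for consistent policy evaluation (Theorem 7).

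Other work on interference in RDDs assumes local randomization (Aronow, Basta and Halloran, 2017), imposes a linear-in-means model (Auerbach, Cai and Rafi, 2024), or studies identification (Owusu and Avila Márquez, 2026). Eckles et al. (2020) exploit a known noise distribution without interference. Cattaneo, Titiunik and Yu (2025) prove lower bounds for distance-based estimators that come from irregular boundaries, whereas ours holds on a flat boundary. Recent work on minimax rates and policy evaluation in network experiments (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026; Loomba and Eckles, 2026) uses known assignment probabilities. Here those probabilities are latent.

Several tools are borrowed. Our kernel is the construction of Smolyak (1963); see Wasilkowski and Woźniakowski (1995) and Dũng, Temlyakov and Ullrich (2018). Product structure is known to ease the curse of dimensionality in regression (Lin, 2000) and in finite mixtures of densities (Vandermeulen and Ledent, 2021; Chhor, Klopp and Tsybakov, 2024). The duality between linear estimators and two-point bounds follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The interpolation norm is that of Calderón (1964). Polyanskiy, Suresh and Wu (2017) use complex analysis for a particular product model, and the preprint arXiv:2612.21420 studies tensor powers of interpolation functionals in weighted $\ell^p$. When the score distribution is known, our threshold reduces to that of Chatterjee and Diaconis (2018) for importance sampling.

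Section 2 describes a motivating application and Section 3 the framework. Sections 4 and 5 treat identification and estimation of boundary effects. Section 6 gives the general theory, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Motivating Application

DAF study the PROGRESA cash transfer, for which eligibility depends on a poverty index. One of their estimands compares school enrollment when all of a child's peers are eligible and when none are, among children with one to four peers. The codimension equals the number of peers.

With two derivatives, their estimator for children with four peers converges at rate $n^{-1/4}$. Their pooled estimator converges to the effect for children with exactly one peer, about 15% of the sample. Suppose that the indices of a child and its peers contain independent noise. Theorem 2 then shows that the effect pooled over all four groups can be estimated at rate $n^{-2/5}(\log n)^{9/5}$, and no faster.

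## 3 Framework

### 3.1 Interference

Unit $i\in\{1,\dots,n\}$ has score $X_i\in\mathbb R$, treatment $D_i=\mathbb 1(X_i\ge0)$ and a known interference set $\mathcal S_i$. Let $\bar{\mathcal S}_i=\mathcal S_i\cup\{i\}$ and $m_i=|\bar{\mathcal S}_i|$. Let $r$ bound both the sizes $m_i$ and the number of sets $\bar{\mathcal S}_i$ containing any given unit. A known function $G_i$ maps $d\in\{0,1\}^{\bar{\mathcal S}_i}$ to an *effective treatment*, such as own treatment together with the fraction of treated peers.

**Assumption 1 (Interference).** The observed outcome is $Y_i=Y_i(D_{\bar{\mathcal S}_i})$. The potential outcomes $Y_i(d)\in[-1,1]$ depend on $d$ only through $G_i(d)$.

Taking $G_i(d)=d$ allows arbitrary interference within $\bar{\mathcal S}_i$.

### 3.2 Effective Treatment Boundaries and Causal Estimands

Fix effective treatments $g\ne g'$. A pair $\pi=(d,d')$ with $G_i(d)=g$ and $G_i(d')=g'$ has switching set $T=\{j:d_j\ne d'_j\}$. It describes a boundary piece on which the scores in $T$ equal zero. The codimension $s_i$ is the smallest value of $|T|$, and $\mathcal P_i$ is the set of pairs attaining it. We set $\mathcal P_i=\varnothing$ for units outside the population of interest, and let $s$ be the largest codimension in that population.

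For $\pi\in\mathcal P_i$ and $V\in\{1,Y_i(d),Y_i(d')\}$, let $Q^V_{i\pi}$ be the density on $\mathbb R^T$ of the signed measure
$$B\mapsto\mathbb E\big[V\,\mathbb 1(X_T\in B)\,\mathbb 1(D_j=d_j\text{ for }j\in\bar{\mathcal S}_i\setminus T)\big].$$
Our assumptions make it continuous near zero. With sums over $i$ and $\pi\in\mathcal P_i$, define
$$M=\frac1n\sum Q^1_{i\pi}(0),\quad N=\frac1n\sum Q^{Y_i(d)}_{i\pi}(0),\quad N'=\frac1n\sum Q^{Y_i(d')}_{i\pi}(0),\quad \tau=\frac{N-N'}M .$$
Thus $M$ is the boundary density and $\tau$ is the pooled boundary effect of DAF. Their stratum-specific effects are obtained by restricting the population.

### 3.3 Data Generating Process

**Assumption 2 (Local dependence).** The variables $O_i=(Y_i(\cdot),X_{\bar{\mathcal S}_i})$ have a dependency graph: two disjoint groups of them are independent whenever no edge joins the groups. Each unit has at most $\Delta$ neighbors in this graph, counting itself.

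Let $\mathcal F$ be a class of probability densities on $\mathbb R$.

**Assumption 3 (Imprecise control).** There is a latent variable $U$, which includes all potential outcomes, such that given $U$ the scores are independent and $X_j$ has a density $f_j\in\mathcal F$.

The densities $f_j$ are random and unknown, and scores may be correlated through $U$. The score model that DAF calibrate to PROGRESA, with village effects, group effects and an idiosyncratic error, is of this conditionally independent form. Given $U$, Assumption 2 holds automatically with $\Delta=r^2$. Our upper bounds therefore also apply to the effect conditional on $U$, with no restriction on the dependence among latent characteristics.

Let $p_\beta=\lceil\beta\rceil-1$. For a function on $[-1,1]$, let $\|\cdot\|_{C^\beta}$ be the largest sup norm of its derivatives of order at most $p_\beta$, plus the $(\beta-p_\beta)$-Hölder seminorm of the last one. In Sections 4 and 5 we take
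$$\mathcal F=\mathcal F_\beta=\{f:\ \|f|_{[-1,1]}\|_{C^\beta}\le L\},\qquad L\ge1.$$
For comparison we also use a condition of the conventional kind.

**Assumption 4 (Joint smoothness).** Each $Q^V_{i\pi}$ is continuous on $[-1,1]^T$ and has $C^\beta$ norm at most $L$ in each coordinate when the others are fixed.

In Sections 4 and 5, $r$ and $\Delta$ are fixed and $M\ge M_0>0$. Constants $c,C>0$ depend only on the fixed parameters and the kernel. *Risk* means root mean squared error.

## 4 Identification

Let $I_1=[0,\infty)$ and $I_0=(-\infty,0)$. Under Assumption 3,
$$Q^V_{i\pi}(x)=\mathbb E\Big[V\prod_{j\in\bar{\mathcal S}_i\setminus T}\Big(\int_{I_{d_j}}f_j\Big)\prod_{j\in T}f_j(x_j)\Big].\tag{1}$$
We recover $Q^V_{i\pi}(0)$ in a way that exploits this product form.

Take an integer $p\ge p_\beta$ and a bounded kernel $k$ supported in $[0,1]$, with $\int k=1$ and $\int x^qk=0$ for $1\le q\le p$. The equivalent kernel of a local polynomial regression is an example. Put
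$$k_l(x)=2^lk(2^l|x|),\qquad\delta_0=k_0,\qquad\delta_l=k_l-k_{l-1}\quad(l\ge1).$$
For $x\in\mathbb R^T$ and a resolution $J$, define
$$H_J(x)=\sum_{|l|\le J}\ \prod_{j\in T}\delta_{l_j}(x_j),\qquad l\in\{0,1,\dots\}^T,\quad |l|=\sum_jl_j.$$
For one score, $H_J=k_J$ is the usual kernel with bandwidth $2^{-J}$. For two scores,
$$H_J(x_1,x_2)=\sum_{l_1+l_2=J}k_{l_1}(x_1)k_{l_2}(x_2)-\sum_{l_1+l_2=J-1}k_{l_1}(x_1)k_{l_2}(x_2).$$
Its support lies in the *hyperbolic cross* $|x_1x_2|\le2^{1-J}$. It gives weight to units with one peer very close to the cutoff and the other far from it.

Define the weights and sample moments
$$w_i=\sum_{\pi\in\mathcal P_i}\mathbb 1(D_{\bar{\mathcal S}_i}=d)H_J(X_T),\qquad w_i'=\sum_{\pi\in\mathcal P_i}\mathbb 1(D_{\bar{\mathcal S}_i}=d')H_J(X_T),$$
$$Z_J=\frac1n\sum_i(w_iY_i,\ w_i,\ w_i'Y_i,\ w_i'),\qquad z=(N,M,N',M).$$

**Theorem 1 (Identification).** *Suppose Assumption 1 holds. Let $a=\beta$ under Assumption 3, and $a=\beta/s$ under Assumption 4. Then*
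$$\|\mathbb EZ_J-z\|_\infty\le C(J+1)^{s-1}2^{-aJ}.$$
*Proof.* See Supplementary Material S.2.

## 5 Estimation

### 5.1 Hyperbolic Cross Estimator

Let
$$\hat\mu=\frac{\sum_iw_iY_i}{\sum_iw_i},\qquad\hat\mu'=\frac{\sum_iw'_iY_i}{\sum_iw'_i},\qquad\hat\tau_J=\hat\mu-\hat\mu'.$$
Each ratio is truncated to $[-2,2]$, and set to zero if its denominator is not positive. Define
$$\rho_n(a)=n^{-\frac a{2a+1}}(\log n)^{\frac{(s-1)(a+1)}{2a+1}},\qquad J_n(a)=\Big\lceil\frac{\log_2\{n(\log n)^{s-1}\}}{2a+1}\Big\rceil.$$

### 5.2 Asymptotic Theory

Let $\mathcal M$ be the set of laws that satisfy Assumptions 1–3 with $\mathcal F=\mathcal F_\beta$ and $M\ge M_0$.

**Theorem 2 (Minimax rate).** *Fix $\eta>0$, $\Delta\ge r^3$ and $M_0\le\eta2^{-r}$. Consider any interference sets and effective treatments for which at least $\eta n$ units in the population of interest have codimension $s$. For large $n$, with $J=J_n(\beta)$,*
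$$c\,\rho_n(\beta)\le\inf_{\hat\tau}\sup_{\mathcal M}\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}\le\sup_{\mathcal M}\{\mathbb E(\hat\tau_J-\tau)^2\}^{1/2}\le C\rho_n(\beta).$$
*Proof.* See Supplementary Material S.3 and S.4.

The exponent is that of an RDD without interference, whatever the codimension. The conditions involving $\eta$ and $\Delta\ge r^3$ are needed only for the lower bound. Units need not share a regression function, a score density or a codimension.

*Remark.* The upper bounds also allow outcomes to depend directly on the scores. Suppose $Y_i(d)$ is a sum of boundedly many terms $V\prod_jh_j(X_j)$, where $V$ and the $h_j$ are bounded and determined by $U$, and $\|h_j\|_{C^\beta}\le C$. Then (1) holds for each term with $h_jf_j$ in place of $f_j$, and the proofs are unchanged.

The gain requires a new estimator as well as Assumption 3. Consider $n/(s+1)$ disjoint stars with $s\ge2$ leaves. Each center's interference set consists of its leaves, and leaves have empty interference sets. Let $\tau$ be the effect on untreated centers of treating all leaves rather than none. For a center with either effective treatment, the distance to the boundary is $\tilde X_i=\|X_{\mathcal S_i}\|_2$.

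**Theorem 3 (Distance-based estimators).** *In this design, let $\Delta\ge s+1$ and let $M_0$ be small enough.*

1. *Every estimator based only on the centers' data $(Y_i,D_{\bar{\mathcal S}_i},X_i,\tilde X_i)$ has maximal risk over $\mathcal M$ at least $cn^{-\beta/(2\beta+s)}$.*
2. *Let $n^{-1/(s-1)}\le b\le1$. Every estimator that uses outcomes only from centers with $\tilde X_i\le b$ has maximal risk at least $c(nb^{s-1})^{-\beta/(2\beta+1)}$, even if it uses all scores.*

*Proof.* See Supplementary Material S.4.

Thus discarding the outcomes outside a polynomially shrinking neighborhood of the boundary already loses the optimal exponent.

### 5.3 Choice of Resolution

The analyst need not know $\beta$, or whether Assumption 3 holds. Let $v_J=(J+1)^{s-1}2^J$ and $\sigma_J=(v_J/n)^{1/2}\log n$, and let $\bar J$ be the largest $J$ with $\sigma_J\le1$. Following Lepski (1990), choose
$$\hat J=\min\{J\le\bar J:\ \|Z_J-Z_{J'}\|_\infty\le4\sigma_{J'}\text{ for all }J\le J'\le\bar J\}.$$

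**Theorem 4 (Adaptation).** *Suppose Assumptions 1 and 2 hold and $0<\beta\le p+1$. The risk of $\hat\tau_{\hat J}$ is at most $C\rho_n(\beta)\log n$ under Assumption 3, and at most $C\rho_n(\beta/s)\log n$ under Assumption 4.*

*Proof.* See Supplementary Material S.3.

Up to logarithms, $\rho_n(\beta/s)$ equals $n^{-\beta/(2\beta+s)}$. The estimator therefore keeps the conventional exponent when imprecise control fails.

### 5.4 Variance Estimation and Confidence Intervals

Let
$$\Psi_i=\frac{w_i(Y_i-N/M)-w_i'(Y_i-N'/M)}M,\qquad\varsigma_n^2=\operatorname{Var}\Big(\frac1n\sum_i\Psi_i\Big).$$
Obtain $\hat\Psi_i$ by substituting $\hat\mu$, $\hat\mu'$ and $n^{-1}\sum_iw_i$ for $N/M$, $N'/M$ and $M$. As in DAF, we sum over neighbors $i\sim j$ in the dependency graph, including $i=j$, and set $\hat\varsigma_n^2=n^{-2}\sum_{i\sim j}\hat\Psi_i\hat\Psi_j$.

**Theorem 5 (Asymptotic normality).** *Suppose Assumptions 1 and 2 hold, together with Assumption 3 or 4, and let $a$ be as in Theorem 1. Suppose $2^J\le n^{1-c}$, $\ 2^{(2a+1)J}/\{n(\log n)^{2s-2}\}\to\infty$ and $\varsigma_n^2\ge c2^J/n$. Then*
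$$(\hat\tau_J-\tau)/\hat\varsigma_n\xrightarrow{d}\mathcal N(0,1).$$
*Proof.* See Supplementary Material S.3.

The second condition is undersmoothing, and the third excludes a degenerate variance.

## 6 General Estimands and Growing Interference Sets

Now let $\mathcal F$ be any class of densities, impose no exposure mapping, and allow $r$ and $\Delta$ to grow.

### 6.1 Product Estimands

A *target* is a bounded measurable function $\ell:\mathcal F\times\{0,1\}\to\mathbb R$. Given targets $\ell_{ij}$, define the *product estimand*
$$\Theta=\frac1n\sum_i\mathbb E\Big[\sum_{d}Y_i(d)\prod_{j\in\bar{\mathcal S}_i}\ell_{ij}(f_j,d_j)\Big].\tag{2}$$
By (1), each of $N$, $N'$ and $M$ is a sum of such estimands.

A target is a *policy* if $\ell\ge0$ and $\ell(f,0)+\ell(f,1)=1$. When every $\ell_{ij}$ is the policy with $\ell(f,1)=\int_x^\infty f$, the estimand is the mean outcome under cutoff $x$, including all spillovers. The policy $\ell(f,1)=1$ gives the mean outcome under universal treatment. Policies require more than smoothness to be estimable. One sufficient condition is that $\mathcal F$ is finite and its members are linearly independent on each side of the cutoff.

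Let $R_n$ be the minimax risk for $\Theta$ under Assumptions 1–3. When all targets equal $\ell$, let $R_n^\circ$ be the minimax risk without interference, meaning $\mathcal S_i=\varnothing$ and $\Delta=1$.

### 6.2 Asymptotic Theory

The cost of interference is described by a function that involves only one unit. Fix a finite $\mathcal E\subset\mathcal F$. For a complex function $v$ on $\mathcal E\times\{0,1\}$ and a complex weight function $K$ on $\mathbb R$, put
$$\|v\|_0=\max_{f\in\mathcal E}\sum_d|v(f,d)|,\qquad[K]=\max_{f\in\mathcal E}\Big(\int|K|^2f\Big)^{1/2},\qquad\Lambda K(f,d)=\int_{I_d}Kf.$$
For the estimator $n^{-1}\sum_iK(X_i)Y_i$, the quantity $\|\ell-\Lambda K\|_0$ bounds the bias and $[K]^2/n$ bounds the variance.

On the finite-dimensional space $\{\Lambda K:[K]<\infty\}$, let $\|v\|_1=\inf\{[K]:\Lambda K=v\}$. For $0<\theta<1$, Calderón's interpolation norm is
$$\|v\|_\theta=\inf_{F(\theta)=v}\ \max_{b\in\{0,1\}}\ \sup_{y\in\mathbb R}\|F(b+\mathrm iy)\|_b .$$
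Here $F$ ranges over bounded continuous functions from the strip $0\le\operatorname{Re}z\le1$ to this space that are analytic in the interior. Define
$$A_\ell(\theta)=\sup_{\mathcal E}\|\ell\|_\theta,\qquad0\le\theta<1.$$
For $\theta>0$ we set $A_\ell(\theta)=\infty$ if, on some $\mathcal E$, the target is not of the form $\Lambda K$.

**Theorem 6 (Cost of interference).**

1. *For all targets, all $n$ and all $\theta\in[0,1)$,*
$$R_n\le(\Delta/n)^{\theta/2}\max_i\prod_{j\in\bar{\mathcal S}_i}A_{\ell_{ij}}(\theta).$$

*Now suppose that all targets equal a fixed $\ell\neq0$ with $R_n^\circ\to0$. Consider any networks with $m_i=m$ for all $i$ and $r^3\le\Delta=n^{o(1)}$.*

2. *If $R_n^\circ=n^{-\alpha+o(1)}$ and $m=o(\log n)$, then $R_n=n^{-\alpha+o(1)}$.*
3. *If $m/\log n\to\gamma\in(0,\infty)$, then $R_n=n^{-E(\gamma)+o(1)}$, where*
$$E(\gamma)=\sup_{0\le\theta<1}\Big\{\frac\theta2-\gamma\log A_\ell(\theta)\Big\}.$$

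*Proof.* See Supplementary Material S.5.

Part 2 transfers any polynomial rate for a target from the design without interference to the design with it. Part 3 shows that the bound in part 1 has the right exponent on every such network. For boundary effects, part 1 allows the codimension itself to diverge.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\mathcal F=\mathcal F_\beta$. If $\max_im_i=o(\log n)$, $\Delta=n^{o(1)}$ and $M\ge n^{-o(1)}$, then every boundary effect $\tau$ can be estimated with risk at most $n^{-\beta/(2\beta+1)+o(1)}$.*

### 6.3 A Threshold for Policy Evaluation

Consider partial interference, where the sets $\bar{\mathcal S}_i$ partition the units into clusters of size $m$, and take $\Delta=m$.

**Theorem 7 (Sharp threshold).** *Let $\ell$ be a policy with $R_n^\circ=O(n^{-\alpha})$ for some $\alpha>0$. Then*
$$\kappa=\lim_{\theta\downarrow0}\frac{2\log A_\ell(\theta)}\theta$$
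*exists in $[0,\infty)$. Suppose $m/\log n\to\gamma$. If $\gamma\kappa<1$, then $R_n=O(n^{-c})$ for some $c>0$. If $\gamma\kappa>1$, then $\liminf_nR_n>0$.*

*Proof.* See Supplementary Material S.5.

To interpret $\kappa$, let $\mathcal F=\{f\}$, so that the law $P_f$ of $D_i$ is known. The two endpoint norms are the $L^1(P_f)$ and $L^2(P_f)$ norms of $\ell(f,\cdot)/P_f$, and they interpolate to the $L^{2/(2-\theta)}$ norm. Hence $2\theta^{-1}\log A_\ell(\theta)$ is a Rényi divergence and $\kappa=\mathrm{KL}(\ell(f,\cdot)\,\|\,P_f)$.

In general $\kappa\ge\sup_f\mathrm{KL}(\ell(f,\cdot)\,\|\,P_f)$, because singletons are among the classes $\mathcal E$. The constant $\kappa$ is therefore positive for every policy other than the current one. It takes the place of the Kullback–Leibler divergence when assignment probabilities are latent.

## 7 Conclusions

When each score carries its own noise, the codimension of a boundary effect costs only a power of $\log n$. Attaining this rate requires the separate scores of a unit's peers, including those far from the cutoff. For general product estimands, the exponent can change only when interference sets reach order $\log n$.

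The results have limits. Assumption 3 is an additional restriction relative to DAF, and we require bounded outcomes and a bound on the maximal dependency degree. The function $A_\ell$ is defined by an optimization problem, and we have no general closed form for it. Finally, logarithmic factors may matter at the sample sizes of applications such as PROGRESA, and we have not studied finite-sample performance.

# Supplementary Material

## S.1 Appendix Roadmap

Section S.2 proves Theorem 1. Section S.3 proves the upper bound in Theorem 2, and Theorems 4 and 5. Section S.4 proves the lower bounds in Theorems 2 and 3. Section S.5 proves the results of Section 6. For a binary vector $d$ we write $I_d=\prod_jI_{d_j}$.

## S.2 Identification

**Proof of Theorem 1.** For $l\ge1$, the function $\delta_l$ is supported in $|x|\le2^{1-l}$ and has bounded $L^1$ norm. On each half-line it is orthogonal to polynomials of degree at most $p$. Taylor's formula gives
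$$\Big|\int_{I_b}\delta_l\,u\Big|\le C2^{-\beta l}\|u\|_{C^\beta},\qquad b\in\{0,1\},\tag{3}$$
and the bound is trivial for $l=0$.

Fix $i,\pi,V$, write $Q=Q^V_{i\pi}$, and set $c_l=\int_{I_{d_T}}Q\prod_{j\in T}\delta_{l_j}$. Then
$$\mathbb E\big[V\,\mathbb 1(D_{\bar{\mathcal S}_i}=d)H_J(X_T)\big]=\sum_{|l|\le J}c_l.$$
Under Assumption 3, insert (1) and apply (3) to each $f_j$ inside the expectation. This gives $|c_l|\le C2^{-\beta|l|}$. Under Assumption 4, apply (3) in a coordinate with the largest $l_j$, and the $L^1$ bound in the others. This gives $|c_l|\le C2^{-\beta|l|/s}$. In both cases $|c_l|\le C2^{-a|l|}$.

The sum of $c_l$ over the cube $\max_jl_j\le q$ telescopes to $\int_{I_{d_T}}Q\prod_jk_q(x_j)$, which tends to $Q(0)$ by continuity. Hence $\sum_lc_l=Q(0)$, and
$$\Big|Q(0)-\sum_{|l|\le J}c_l\Big|\le C\sum_{q>J}(q+1)^{s-1}2^{-aq}\le C(J+1)^{s-1}2^{-aJ}.$$
The same argument applies to $d'$, which agrees with $d$ outside $T$. Summing over at most $4^r$ pairs per unit completes the proof. ∎

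## S.3 Estimation

**Lemma S.1.** *Suppose Assumption 1 holds, together with Assumption 3 or 4. Then $|w_i|\le Cv_J$ and $\mathbb Ew_i^2\le Cv_J$, and likewise for $w_i'$. Moreover,*
$$|\hat\tau_J-\tau|\le24\,\|Z_J-z\|_\infty/M.\tag{4}$$

*Proof.* Since $\|\delta_l\|_\infty\le C2^l$, we have $|H_J|\le C\sum_{|l|\le J}2^{|l|}\le Cv_J$. For scalar indices,
$$\int|\delta_l\delta_{l'}|\le C2^{\min(l,l')}=C2^{(l+l')/2}2^{-|l-l'|/2}.$$
By the arithmetic–geometric mean inequality,
$$\int H_J^2\le C\sum_{|l|,|l'|\le J}\big(2^{|l|}+2^{|l'|}\big)\prod_j2^{-|l_j-l'_j|/2}\le C\sum_{|l|\le J}2^{|l|}\le Cv_J.$$
The density $Q^1_{i\pi}$ is bounded on the support of $H_J$, so the moment bounds follow.

For (4), let $(\hat N,\hat M)$ be the first two coordinates of $Z_J$, and let $\mu=N/M\in[-1,1]$. If $|\hat M-M|\le M/2$, then
$$|\hat\mu-\mu|\le|\hat N-\mu\hat M|/\hat M\le2(|\hat N-N|+|\hat M-M|)/M.$$
Otherwise $|\hat\mu-\mu|\le3\le6|\hat M-M|/M$. The second ratio is handled in the same way. ∎

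**Proof of the upper bound in Theorem 2.** By Assumption 2 and Lemma S.1, each coordinate of $Z_J$ has variance at most $C\Delta v_J/n$. At $J=J_n(a)$, both $(v_J/n)^{1/2}$ and the bias bound of Theorem 1 are of order $\rho_n(a)$. Apply (4) with $a=\beta$. ∎

**Proof of Theorem 4.** Color the dependency graph with $\Delta$ colors, so that observations of one color are independent. Apply Bernstein's inequality to each color. For $J\le\bar J$, Lemma S.1 gives
$$\mathbb P(\|Z_J-\mathbb EZ_J\|_\infty>\sigma_J)\le C\exp\Big\{-\frac{cn\sigma_J^2}{v_J(1+\sigma_J)}\Big\}\le Ce^{-c(\log n)^2}.$$
Since $\bar J\le\log_2n$, outside an event of probability $O(n^{-2})$ all these deviations are at most $\sigma_J$.

Let $J^*=J_n(a)$. For large $n$ we have $J^*\le\bar J$, and the bias at every $J\ge J^*$ is at most $C\rho_n(a)\le\sigma_{J^*}$. Hence $\|Z_J-z\|_\infty\le2\sigma_J$ for $J^*\le J\le\bar J$. It follows that $\hat J\le J^*$ and
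$$\|Z_{\hat J}-z\|_\infty\le6\sigma_{J^*}\le C\rho_n(a)\log n.$$
Now use (4), and the boundedness of $\hat\tau_{\hat J}$ on the exceptional event. ∎

**Proof of Theorem 5.** Put $\epsilon_n=(2^J/n)^{1/2}$, which is polynomially small. Theorem 1 and undersmoothing give $\mathbb EZ_J-z=o(\epsilon_n)$, so $Z_J-z=O_p(\epsilon_nJ^{s})$. Truncation is inactive with probability tending to one. Expanding the ratios yields
$$\hat\tau_J-\tau=\frac1n\sum_i(\Psi_i-\mathbb E\Psi_i)+o_p(\epsilon_n).$$

We use the following bound (Ross, 2011, Section 3.2). Let centered variables $\xi_i$ have a dependency graph of bounded degree, and let $S^2=\operatorname{Var}\sum_i\xi_i$. The Wasserstein distance from $\sum_i\xi_i/S$ to $\mathcal N(0,1)$ is at most
$$CS^{-3}\sum_i\mathbb E|\xi_i|^3+CS^{-2}\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}.$$
Here $S^2\ge cn2^J$, and Lemma S.1 gives $\mathbb E|\Psi_i|^q\le Cv_J^{q-1}$ for $q=3,4$. The bound is $O(\epsilon_nJ^{2s})=o(1)$.

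For the variance estimator, summability of the $c_l$ gives $|\mathbb E\Psi_i|\le C$. Thus $n^{-2}\sum_{i\sim j}\Psi_i\Psi_j$ has mean $\varsigma_n^2+O(1/n)=\varsigma_n^2\{1+o(1)\}$. Each of its $O(n)$ summands depends on boundedly many others, so its variance is $O(v_J^3/n^3)=o(\epsilon_n^4)$.

Finally, $|\hat\Psi_i-\Psi_i|\le O_p(\epsilon_nJ^s)(|w_i|+|w_i'|)$ uniformly in $i$. Substituting $\hat\Psi_i$ changes the estimator by $O_p(\epsilon_nJ^sv_J/n)=o_p(\epsilon_n^2)$. Hence $\hat\varsigma_n/\varsigma_n\to1$ in probability. ∎

## S.4 Lower Bounds

A *sign* is a random variable with values in $\{-1,1\}$.

**Lemma S.2.** *Let two laws $\mathbb P_\pm$ have estimands $\pm\delta$. Suppose the data consist of outcomes and a variable $X^*$ with the same distribution under both laws. Given $X^*$, suppose the outcomes are independent, and each is either zero under both laws or a sign with mean $\pm u_i(X^*)$, where $|u_i|\le1/2$. Set $u_i=0$ in the first case. If $\sum_i\mathbb Eu_i^2\le C$, every estimator has risk at least $c\delta$ under one of the laws.*

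*Proof.* The Kullback–Leibler divergence equals
$$\sum_i\mathbb E\Big[u_i\log\frac{1+u_i}{1-u_i}\Big]\le4C.$$
Every test therefore errs with probability at least $e^{-4C}/4$ under one of the laws (Tsybakov, 2009, Theorem 2.2). Apply this to the sign of the estimator. ∎

We also use the following *block construction*. Each $\bar{\mathcal S}_i$ meets at most $r^2$ of the sets $\bar{\mathcal S}_j$. From any $n'$ units we can therefore select greedily a set $\mathcal I$ of at least $n'/r^2$ units with disjoint $\bar{\mathcal S}_i$. Call these sets, and the remaining singletons, blocks. If scores and potential outcomes are independent across blocks, Assumption 2 holds with $\Delta=r^3$. Indeed, each $\bar{\mathcal S}_j$ meets at most $r$ blocks, and each block meets at most $r^2$ such sets.

**Proof of the lower bound in Theorem 2.** Let $\varphi$ be smooth and even, supported in $[-1,1]$, equal to one on $[-1/2,1/2]$, and with integral zero. Put $\varphi_l(x)=\varphi(2^lx)$. These functions are orthogonal, because $\varphi_l=1$ on the support of $\varphi_{l'}$ when $l'>l$.

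If $|a_l|\le1$, the function $\sum_{l=1}^Ja_l2^{-\beta l}\varphi_l$ has $C^\beta$ norm bounded independently of $J$. Its derivatives of order at most $p_\beta$ are bounded by geometric series. Its next derivative is at most $C|x|^{\beta-p_\beta-1}$ in absolute value, since the derivatives of $\varphi_l$ are supported in $2^{-l-1}\le|x|\le2^{-l}$. Integration then bounds the Hölder seminorm.

*Construction.* Let $J=J_n(\beta)$ and select $\mathcal I$ among the units of codimension $s$. For $i\in\mathcal I$, fix the switching set $T_i$ of one pair in $\mathcal P_i$. Draw independent uniform angles $\omega_i$ and $\vartheta_j$, $j\in T_i$, and set
$$f_j(x)=\frac12\Big\{1+c_0\sum_{l=1}^J2^{-\beta l}\cos(l\omega_i+\vartheta_j)\varphi_l(x)\Big\},\qquad|x|\le1.$$
For a small constant $c_0$, these densities lie in $\mathcal F_\beta$. All other scores are uniform on $[-1,1]$. Given the angles, draw independent signs $\xi_i$ with means
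$$\pm\tfrac12\cos\Big(J\omega_i+\sum_{j\in T_i}\vartheta_j\Big).$$
Set $Y_i(d)=\xi_i\mathbb 1(G_i(d)=g)$ for $i\in\mathcal I$, and let all other outcomes be zero. Assumptions 1–3 hold.

*Distribution of the data.* Averaging over the $\vartheta_j$ shows that the scores are marginally independent and uniform under both laws. Hence $Q^1_{i\pi}(0)=2^{-m_i}$ and $\eta2^{-r}\le M\le4^r$.

To compute $\mathbb E[\xi_i\prod_{j\in T_i}f_j(x_j)]$, expand the cosines into exponentials. Averaging over $\vartheta_j$ removes the constant term of $f_j$, and averaging over $\omega_i$ keeps only the multi-indices with $|l|=J$. Thus $\mathbb E[\xi_i\mid X]=\pm u(X_{T_i})$, where
$$u(x)=\frac12\Big(\frac{c_0}2\Big)^s2^{-\beta J}\sum_{|l|=J,\ l_j\ge1}\ \prod_j\varphi_{l_j}(x_j).$$
By construction $|u|\le1/2$. The sum has $\binom{J-1}{s-1}$ orthogonal terms, each equal to one at the origin. Therefore
$$u(0)\asymp J^{s-1}2^{-\beta J}\asymp\rho_n(\beta),\qquad n\,\mathbb Eu(X_{T_i})^2\asymp nJ^{s-1}2^{-(2\beta+1)J}\le C.$$

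*Separation.* Every $f_j$ gives mass $1/2$ to each side of the cutoff. By (1), a pair in $\mathcal P_i$ with switching set $T_i$ contributes $\pm2^{-m_i}u(0)$ to $nN$. Any other pair in $\mathcal P_i$ omits some $j\in T_i$ from its switching set, and contributes zero after averaging over $\vartheta_j$. Also $N'=0$. So $\tau=\pm\delta$ with $\delta\ge c\,u(0)$, and Lemma S.2 applies. ∎

**Proof of Theorem 3.** Let $f_0$ be a centered Gaussian density with variance large enough that $\|f_0\|_{C^\beta}\le1/2$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int_0^1x^q\psi=0$ for $0\le q\le s-2$. In star $i$, draw a fair sign $W_i$ and give one leaf $j$ the density
$$f_0(x)\big[1+c_0W_ih^\beta\{\psi(x/h)-c_h\mathbb 1(x<-1)\}\big],\qquad0<h\le1.$$
The bounded constant $c_h$ makes the integral one, and the density is in $\mathcal F_\beta$ for small $c_0$. All other scores have density $f_0$.

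The center's outcome is a sign with conditional mean $\pm W_i/2$ when the center is untreated and all leaves are treated. All other outcomes are zero. Marginally the scores are independent with density $f_0$, so $M=f_0(0)^s/2$. Given the scores, a nonzero outcome has mean $\pm\frac12c_0h^\beta\psi(X_j/h)$. Hence $\tau=\pm\frac12c_0h^\beta$.

For part 1, condition on $\tilde X_i=x$ and on all leaves being treated. Then $X_j/x$ has a density $\varpi(y)$ proportional to $(1-y^2)^{(s-3)/2}$ on $(0,1)$, which is smooth on $[0,1/2]$. For $x\ge2h$, the vanishing moments give
$$\big|\mathbb E\,\psi(X_j/h)\big|=\frac hx\Big|\int_0^1\psi(y)\varpi(hy/x)\,dy\Big|\le C(h/x)^s.$$
The density of $\tilde X_i$ is at most $Cx^{s-1}$. The conditional means given the permitted data thus satisfy
$$\mathbb Eu_i^2\le Ch^{2\beta}\Big\{h^s+\int_{2h}^\infty(h/x)^{2s}x^{s-1}dx\Big\}\le Ch^{2\beta+s}.$$
Apply Lemma S.2 with $h=n^{-1/(2\beta+s)}$.

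For part 2, replace the discarded outcomes by zero. Then
$$\mathbb Eu_i^2\le Ch^{2\beta}\,\mathbb P(|X_j|\le h,\ \tilde X_i\le b)\le Ch^{2\beta+1}b^{s-1}.$$
Apply Lemma S.2 with $h=(nb^{s-1})^{-1/(2\beta+1)}$. ∎

## S.5 General Estimands

### S.5.1 Notation and Duality

Extend $\|\cdot\|_0$, $[\,\cdot\,]$ and $\Lambda$ to $m$ units by letting $f=(f_1,\dots,f_m)\in\mathcal F^m$, $f(x)=\prod_jf_j(x_j)$ and $d\in\{0,1\}^m$, with suprema over $f$. Define
$$B(t;v)=\inf_K\{\|v-\Lambda K\|_0+t[K]\},\qquad B_m(t)=B(t;\ell^{\otimes m}).$$
For real $v$ we may take $K$ real. Since $\|\Lambda K\|_0\le[K]$, we have $B(1;v)=\|v\|_0$. Also $B(t;v)$ is nondecreasing in $t$, and $B(ct;v)\ge cB(t;v)$ for $0<c\le1$.

Write $B^{\mathcal E}$ for the same quantity over a finite class $\mathcal E$. For a complex function $\zeta$ on $\mathcal E^m\times\{0,1\}^m$, let
$$\langle\zeta,v\rangle=\sum_{f,d}\zeta(f,d)v(f,d),\qquad\|\zeta\|_*=\sum_f\max_d|\zeta(f,d)|,$$
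$$q_\zeta(x)=\sum_{f,d}\zeta(f,d)f(x)\mathbb 1(x\in I_d).$$
The norm $\|\cdot\|_*$ is dual to $\|\cdot\|_0$, and $\langle\zeta,\Lambda K\rangle=\int Kq_\zeta$. For a probability vector $\nu$ on $\mathcal E^m$ let $p_\nu=\sum_f\nu(f)f$, and set
$$\chi(\zeta)^2=\inf_\nu\int|q_\zeta|^2/p_\nu .$$
Both $\|\cdot\|_*$ and $\chi$ are submultiplicative under tensor products. For $\chi$, take a product vector $\nu\otimes\nu'$.

**Lemma S.3.** *Let $t>0$ and let $v$ be real and bounded.*

1. *The infimum defining $\chi$ is attained, and $\chi(\zeta)=\sup\{|\int Kq_\zeta|:[K]\le1\}$.*
2. *$B^{\mathcal E}(t;v)=\max\{\langle\zeta,v\rangle:\zeta\text{ real},\ \|\zeta\|_*\le1,\ \chi(\zeta)\le t\}$.*
3. *$B(t;v)=\sup_{\mathcal E}B^{\mathcal E}(t;v)$.*
4. *$B_{m+m'}(tt')\ge B_m(t)B_{m'}(t')$.*

*Proof.* (1) The expression $\int|K|^2p_\nu-2\operatorname{Re}\int Kq_\zeta$ is convex in $K$, and affine and continuous in $\nu$ on a compact simplex. By the minimax theorem of Fan (1953), $\max_\nu\inf_K=\inf_K\max_\nu$. The left side is $-\chi(\zeta)^2$, by pointwise minimization and truncation. The right side is minus the square of the stated supremum, by optimizing the scale and phase of $K$.

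(2) The function $B^{\mathcal E}(t;\cdot)$ is a norm. A linear functional $\zeta$ is dominated by it exactly when $\|\zeta\|_*\le1$ and $|\int Kq_\zeta|\le t[K]$ for all $K$. Apply the Hahn–Banach theorem and part 1.

(3) Clearly $B\ge B^{\mathcal E}$. Conversely, take $b>\sup_{\mathcal E}B^{\mathcal E}(t;v)$, and for each $\mathcal E$ choose a real $K_{\mathcal E}$ with objective value at most $b$. Take limits along an ultrafilter on the finite classes that contains all sets $\{\mathcal E:\mathcal E\supset\mathcal E_0\}$. The biases and the norms of $K_{\mathcal E}$ have limits $b_0$ and $b_1$ with $b_0+tb_1\le b$.

For each $f\in\mathcal F^m$, the functions $K_{\mathcal E}\sqrt f$ have a weak limit $h_f$ in $L^2(\mathbb R^m)$, of norm at most $b_1$. Testing against bounded functions shows that $h_f\sqrt{f'}=h_{f'}\sqrt f$ almost everywhere. Since $L^1$ is separable, countably many sets $\{f'>0\}$ cover every $\{f>0\}$ up to a null set. Hence a single function $K$ satisfies $K\sqrt f=h_f$ almost everywhere on $\{f>0\}$, for every $f$. Then $[K]\le b_1$ and $\Lambda K=\lim\Lambda K_{\mathcal E}$ pointwise, so $\|v-\Lambda K\|_0\le b_0$.

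(4) Take the tensor product of maximizers in part 2 over a common class $\mathcal E$, and use part 3. ∎

**Lemma S.4.** *We have $R_n\le\max_iB\big((\Delta/n)^{1/2};\bigotimes_j\ell_{ij}\big)$. If all $m_i=m$, all targets equal $\ell$ and $\Delta\ge r^3$, then*
$$R_n\ge cr^{-2}B_m(n^{-1/2}),$$
*with $c$ an absolute constant. Under partial interference with $\Delta=m$, the same bound holds without the factor $r^{-2}$.*

*Proof.* Consider the estimator $n^{-1}\sum_iY_iK_i(X_{\bar{\mathcal S}_i})$, and put $b_i=\|\bigotimes_j\ell_{ij}-\Lambda K_i\|_0$. Conditioning on $U$ bounds its bias by $n^{-1}\sum_ib_i$. Assumption 2 bounds its variance by $\Delta n^{-2}\sum_i[K_i]^2$. Its risk is therefore at most $\max_i\{b_i+(\Delta/n)^{1/2}[K_i]\}$. Optimize each $K_i$.

For the lower bound let $t=n^{-1/2}$. By Lemma S.3 there are $\mathcal E$, a real $\zeta$ and $\nu$ with
$$\langle\zeta,\ell^{\otimes m}\rangle\ge\tfrac12B_m(t),\qquad\|\zeta\|_*\le1,\qquad\int q_\zeta^2/p_\nu\le1/n.$$
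Choose a probability vector $\nu'$ with $\nu'(f)\ge\frac12\nu(f)+\frac12\max_d|\zeta(f,d)|$. Use the block construction. Independently for $i\in\mathcal I$, draw the densities in $\bar{\mathcal S}_i$ from $\nu'$. Given these densities $f$, let $Y_i(d)$ be a sign with mean
$$\pm\frac{\zeta(f,d)}{4\nu'(f)}\in[-\tfrac12,\tfrac12].$$
All other outcomes are zero, and all other densities equal a fixed member of $\mathcal F$.

Then $\Theta=\pm|\mathcal I|\langle\zeta,\ell^{\otimes m}\rangle/(4n)$. The scores in block $\bar{\mathcal S}_i$ have density $p_{\nu'}$ under both laws. Given the scores, $Y_i$ has mean $\pm q_\zeta/(4p_{\nu'})$, whose second moment is at most $1/(8n)$. Lemma S.2 gives the bound.

Under partial interference, select one unit per cluster and give all members of the cluster its potential outcomes. This adds no information, and now $\Theta=\pm\langle\zeta,\ell^{\otimes m}\rangle/4$. ∎

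### S.5.2 Interpolation

Fix a finite $\mathcal E$. Let $\mathcal V_m$ be the range of $\Lambda$ for $m$ units, with norms $\|\cdot\|_\theta$ defined as in Section 6.2. We use Calderón's duality theorem in finite dimension: the dual of $\|\cdot\|_\theta$ equals the $\theta$-interpolation norm of the duals of $\|\cdot\|_0$ and $\|\cdot\|_1$ (Bergh and Löfström, 1976, Corollary 4.5.2).

**Lemma S.5.** *Let $v\in\mathcal V_m$, $\ v_1,\dots,v_m\in\mathcal V_1$ and $0<\theta<\theta'\le1$. Then*

1. *$B^{\mathcal E}(t;v)\le t^\theta\|v\|_\theta$;*
2. *$\|v\|_\theta\le\|v\|_0^{1-\theta/\theta'}\|v\|_{\theta'}^{\theta/\theta'}$;*
3. *$\|v\|_\theta\le4\sum_{j\ge0}e^{j\theta}B^{\mathcal E}(e^{-j};v)$;*
4. *$\|v_1\otimes\dots\otimes v_m\|_\theta=\prod_j\|v_j\|_\theta$.*

*Proof.* (1) The norm $B^{\mathcal E}(t;\cdot)$ is at most $\|\cdot\|_0$ and at most $t\|\cdot\|_1$. Apply the three-lines theorem in this norm to an admissible $F$ with $F(\theta)=v$.

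(2) By duality, for each $\epsilon>0$ there is an admissible family $F^*$ of functionals, with boundary norms at most $1+\epsilon$, such that $\langle F^*(\theta),v\rangle=\|v\|_\theta$. The function $\langle F^*(z),v\rangle$ is bounded by $(1+\epsilon)\|v\|_0$ on $\operatorname{Re}z=0$. By duality and vertical translation, it is bounded by $(1+\epsilon)\|v\|_{\theta'}$ on $\operatorname{Re}z=\theta'$. Apply the three-lines theorem.

(3) Put $b_j=B^{\mathcal E}(e^{-j};v)$, a nonincreasing sequence. Choose $u_j\in\mathcal V_m$ with $\|v-u_j\|_0+e^{-j}\|u_j\|_1=b_j$, taking $u_0=0$. Since $b_j\le e^{-j}\|v\|_1$, we have $u_j\to v$. Moreover,
$$\|u_{j+1}-u_j\|_0\le2b_j,\qquad\|u_{j+1}-u_j\|_1\le(1+e)e^jb_j.$$
Part 2 with $\theta'=1$ gives $\|u_{j+1}-u_j\|_\theta\le4e^{j\theta}b_j$. Sum over $j$.

(4) Both endpoint norms are submultiplicative; for $\|\cdot\|_1$, use product weight functions. Taking tensor products of admissible families gives the inequality "$\le$".

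For the converse, represent functionals on $\mathcal V_1$ by arrays $\zeta_j$. The function $q_{\zeta_j}$ depends only on the functional, and $q_{\otimes\zeta_j}=\bigotimes_jq_{\zeta_j}$. The tensor product is therefore a well-defined multilinear map $(\mathcal V_1^*)^m\to\mathcal V_m^*$.

The dual of $\|\cdot\|_0$ is the minimum of $\|\zeta\|_*$ over representatives, and the dual of $\|\cdot\|_1$ is $\chi$ by Lemma S.3. Both are submultiplicative. By the argument just given and the duality theorem, so is the dual of $\|\cdot\|_\theta$. Apply this to norming functionals of the $v_j$ to obtain "$\ge$". ∎

### S.5.3 Proofs of the Main Results

**Proof of Theorem 6.** Lemma S.3(3) and Lemma S.5(1,4) give
$$B\Big(t;\bigotimes_j\ell_{ij}\Big)\le t^\theta\prod_jA_{\ell_{ij}}(\theta),\tag{5}$$
which is trivial at $\theta=0$. Part 1 follows from Lemma S.4.

Write $A=A_\ell$. Lemma S.4 with $m=r=\Delta=1$ gives $R_n^\circ\asymp B_1(n^{-1/2})$. Hence $B_1(t)\to0$ as $t\to0$, and $\ell$ lies in the closed subspace $\mathcal V_1$ for every $\mathcal E$. Lemma S.5(3,4) now gives, for every $m$,
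$$A(\theta)^m\le4\sum_{j\ge0}e^{j\theta}B_m(e^{-j}).\tag{6}$$

*Part 2.* We have $B_1(t)=t^{2\alpha+o(1)}$, so (6) with $m=1$ shows that $A(\theta)<\infty$ for $\theta<2\alpha$. Also $A(0)<\infty$. For each such $\theta$, part 1 gives $R_n\le n^{-\theta/2+o(1)}$. Conversely, Lemma S.3(4) gives $B_m(t)\ge B_1(t)\|\ell\|_0^{m-1}$. Lemma S.4 then gives $R_n\ge n^{-\alpha-o(1)}$.

*Part 3.* For $\lambda\ge0$ let $\Phi_m(\lambda)=m^{-1}\log B_m(e^{-\lambda m})$. Each $\Phi_m$ is nonincreasing and 1-Lipschitz, with $\Phi_m(0)=\log A(0)$. By Lemma S.3(4) and Fekete's lemma,
$$\Phi=\lim_m\Phi_m=\sup_m\Phi_m.$$
The same supermultiplicativity gives $2\Phi_{2m}(\frac{\lambda+\lambda'}2)\ge\Phi_m(\lambda)+\Phi_m(\lambda')$, so $\Phi$ is concave. We claim that for $\lambda>0$,
$$\Phi(\lambda)=\inf_{0\le\theta<1}\{\log A(\theta)-\theta\lambda\}.\tag{7}$$

The inequality "$\le$" follows from (5). For the converse, concavity provides $\theta'\in[0,1]$ such that
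$$\Phi(\lambda')\le\Phi(\lambda)-\theta'(\lambda'-\lambda)\quad\text{for all }\lambda'\ge0.$$
If $\theta'=0$, then $\log A(0)=\Phi(0)\le\Phi(\lambda)$ and the claim holds. Otherwise,
$$B_m(e^{-j})\le e^{m\Phi(j/m)}\le e^{m\{\Phi(\lambda)+\theta'\lambda\}}e^{-j\theta'}.$$
Insert this in (6) with $0<\theta<\theta'$, take $m$-th roots and let $m\to\infty$. We obtain $\log A(\theta)\le\Phi(\lambda)+\theta'\lambda$. Letting $\theta\uparrow\theta'$ proves (7).

Both $n^{-1/2}$ and $(\Delta/n)^{1/2}$ have the form $e^{-\lambda_nm}$ with $\lambda_n\to1/(2\gamma)$. Lemma S.4, the Lipschitz property and (7) give
$$\frac{\log R_n}{\log n}\to\gamma\,\Phi\Big(\frac1{2\gamma}\Big)=-E(\gamma).\qquad∎$$

**Proof of Corollary 1.** Let $\bar m=\max_im_i$. By (1), each of $N$, $N'$ and $M$ is a sum of at most $4^{\bar m}$ estimands of the form (2), with outcomes replaced by one in the case of $M$. The nonzero targets are
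$$f(0)\,\mathbb 1(d=b)\qquad\text{and}\qquad\Big(\int_{I_b}f\Big)\mathbb 1(d=b),\qquad b\in\{0,1\}.$$
For the first, the weight $k_l\mathbb 1_{I_b}$ gives $B_1(t)\le C(2^{-\beta l}+t2^{l/2})$. Hence $B_1(t)\le Ct^{2\beta/(2\beta+1)}$ for $t\le1$. For the second, the weight $\mathbb 1_{I_b}$ gives $B_1(t)\le t$.

By Lemma S.5(3), all four targets have $A(\theta)<\infty$ when $\theta<2\beta/(2\beta+1)$. Theorem 6(1) then provides estimators of $N$, $N'$ and $M$ with risk at most
$$C_\theta^{\bar m}(\Delta/n)^{\theta/2}=n^{-\theta/2+o(1)}.$$
Form the truncated ratios and apply the deterministic bound (4). Finally, let $\theta$ increase slowly to $2\beta/(2\beta+1)$. ∎

**Proof of Theorem 7.** A policy has $\|\ell\|_0=1$ on every $\mathcal E$. By Lemma S.5(1,2), the function $\theta^{-1}\log A(\theta)$ is nonnegative and nondecreasing. It is finite for small $\theta$ by (6) with $m=1$. So $\kappa$ exists. If $\gamma\kappa<1$, apply Theorem 6(1) with a small fixed $\theta$.

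If $\gamma\kappa>1$, choose $\lambda$ with $1/(2\gamma)<\lambda<\kappa/2$. Then $n^{-1/2}\ge e^{-\lambda m}$ for large $n$. By Lemma S.4 it suffices to show that $B_m(e^{-\lambda m})\to1$.

Suppose instead that $B_m(e^{-\lambda m})<\epsilon<1$ along a subsequence. Then $\ell^{\otimes m}=\Lambda K+v$ with
$$\|v\|_0\le\epsilon,\qquad\|\Lambda K\|_0\le2,\qquad[K]\le e^{\lambda m}.$$
On every finite $\mathcal E$, Lemma S.5(2) gives $\|\Lambda K\|_\theta\le2e^{\lambda m\theta}$ and, for $\theta<1/2$, $\ \|v\|_\theta\le(\epsilon\|v\|_{2\theta})^{1/2}$. Use the triangle inequality at $\theta$ and at $2\theta$, together with Lemma S.5(4), and take the supremum over $\mathcal E$. This yields
$$A(\theta)^m\le2e^{\lambda m\theta}+\epsilon^{1/2}\big\{A(2\theta)^m+2e^{2\lambda m\theta}\big\}^{1/2}.$$
Put $\theta=b/m$ with $b>0$ fixed, and let $m\to\infty$ along the subsequence:
$$e^{\kappa b/2}\le2e^{\lambda b}+\epsilon^{1/2}\big\{e^{\kappa b}+2e^{2\lambda b}\big\}^{1/2}.$$
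Divide by $e^{\kappa b/2}$ and let $b\to\infty$. Since $\lambda<\kappa/2$, we obtain $1\le\epsilon^{1/2}$, a contradiction. ∎
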